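\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\begin{document}

\title{\LARGE \bf Limits of Noise Injection in Model Agnostic Controller
Learning for Unstable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Direct optimization of a tracking cost rewards controllers that cancel
unstable poles. A standard remedy is to add a small noise to the control
action during training. We determine exactly which noises remove this
reward when the optimization ranges over all causal nonlinear controllers.
The setting is mean square tracking of a Gaussian random walk by a discrete
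time, minimum phase SISO plant of relative degree one, with no poles on the
unit circle. Let $M$ be the product of the moduli of the unstable poles. A
noise removes the reward at every amplitude if and only if it delivers
entropy to the unstable state at rate $\log M$. Otherwise, at small
amplitudes, no nearly optimal controller is incrementally stabilizing. Thus
$\log_2M$ random bits per sample are necessary. We also show that one noise
with this rate works for all such plants with the same or a smaller $M$.
For independent noise, counting bits is not enough. For the plant $1/(z-a)$,
fair binary noise works when $a<2$ is rational or transcendental and fails
when $a>2$. When $a$ is the golden ratio, every i.i.d.\ noise with finitely
many rational values fails.
\end{abstract}

\section{Introduction}

Model agnostic design adjusts a controller to reduce a measured cost, so it
can be expected to respect only those constraints that the cost reflects.
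Sznaier and Bozdag \cite{SB} showed that internal stability need not be one
of them. For the plant $1/(z-a)$, $a>1$, canceling the pole gives a squared
tracking error $a^2$ times smaller than that of the best internally
stabilizing linear time invariant (LTI) controller. The first remedy they
discuss, related to the input perturbations of \cite{VS}, is to add noise to
the control action during training. They test it with Gaussian noise and
stress that the injection point matters.

This paper asks how far that remedy extends when the injection point is the
right one. For LTI controllers only second moments matter, and any white
noise makes the cost of a cancellation infinite. A nonlinear controller,
however, can exploit the distribution of the noise. We give a necessary and
sufficient condition for the noise to prevent all causal controllers from
beating the stabilizing optimum. When the condition fails, we bound the
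remaining reward at small amplitudes from both sides. Throughout, the plant
is SISO, minimum phase and of relative degree one, with no poles on the unit
circle. The pulses of \cite{SB} are replaced by a reference with independent
Gaussian steps.

The closest earlier results are the entropy bounds for nonlinear prediction
\cite{Kanter,SSW} and for feedback loops \cite{NE,MD,FCI}. The latter obtain
the term $\log M$ from an initial state with finite differential entropy.
In \cite[Prop.~4.5]{Wan} it arises from vanishing Gaussian process noise,
and it is noted there that for non-Gaussian noise the limit is established
only for linear filters. We consider a plant that starts at rest and a noise
whose law may be singular. Our lower bound on the cost adapts the classical
entropy argument. The main new step is the converse: every entropy deficit
can be turned into a reduction of the mean square error. In continuous time,
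identities of Duncan's type \cite{Duncan,Weissman} link these two
quantities. Here we combine the logarithmic Sobolev inequality with a
lossless realization of the optimal linear loop.

Section \ref{sec:notation} sets up the problem and Section \ref{sec:main}
proves the characterization. Section \ref{sec:example} returns to the plant
of \cite{SB}, where the answer depends on the arithmetic of the pole.
Section \ref{sec:universal} constructs a plant independent noise with the
least possible entropy rate, and Section \ref{sec:conclusions} concludes.
The results that we use without proof are stated in the Appendix.

\section{Notation and Definitions}\label{sec:notation}

Sequences start at $k=0$, all systems start at rest, and
$y_{<k}\doteq(y_0,\dots,y_{k-1})$. Logarithms are natural. $H$, $h$ and $I$
denote Shannon entropy, differential entropy and mutual information. The
floor $\fl{x}$ of a vector is taken componentwise. For a random sequence
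$f$ we set $\|f\|_T^2\doteq\frac1T\sum_{k<T}\E f_k^2$. The letter $K$
denotes constants that may change from line to line.

The plant $G(z)$ is real rational of relative degree one. Its zeros lie in
$|z|<1$ and it has no poles on $|z|=1$. Its unstable poles, counted with
multiplicity, are $p_1,\dots,p_n$, where $n\ge1$, and
$M\doteq\prod|p_i|$. The loop is
\begin{equation}\label{eq:loop}
e=r-G(u+w),\qquad r_k=v_0+\dots+v_k ,
\end{equation}
where the $v_k$ are i.i.d.\ $\mathcal N(0,1)$. Thus $v=Dr$, with
$D(z)\doteq1-z^{-1}$. A \emph{controller} $C$ is any sequence of Borel maps
$(e_0,\dots,e_k)\mapsto u_k$.

A \emph{training noise} is any random sequence $w$, independent of $v$, with
$\sup_k\E w_k^2<\infty$. It need not be white or stationary. Its amplitude
is $\sigma(w)\doteq\limsup_T\|w\|_T$. The training cost and its optimal
value are
\[
J(C,w)\doteq\limsup_{T\to\infty}\|e\|_T^2,\qquad
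J^*(w)\doteq\inf_C J(C,w).
\]
For an LTI controller and $w=0$, $J$ is the squared $\ell^2$ norm of the
error due to a unit step.

\begin{definition}
A controller is \emph{incrementally stabilizing} if there is $K$ such that,
for every reference and every pair of inputs $w,w'$, the corresponding
errors satisfy $|e_k-e'_k|\le K\max_{j\le k}|w_j-w_j'|$ for all $k$.
\end{definition}

This involves only the map $w\to e$, and every internally stabilizing LTI
controller satisfies it. We will see that $M^2$ is the least noise free cost
of such controllers. Adapting a term from \cite{SB}, we call $C$
\emph{super-optimal} for $w$ if $J(C,w)<M^2$.

\begin{definition}
A training noise $w$ is \emph{protective} for $G$ if
$J^*(\epsilon w)\ge M^2$ for every $\epsilon>0$.
\end{definition}

Write $G=G_s+c(zI-A)^{-1}b$, where $G_s$ is stable, $(A,b,c)$ is minimal and
$A$ has eigenvalues $p_1,\dots,p_n$. Let
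\begin{equation}\label{eq:x}
x_{k+1}=Ax_k+bw_k,\qquad x_0=0 .
\end{equation}

\begin{definition}
The \emph{excitation rate} of $w$ for $G$ is
\[
\rho(w)\doteq\limsup_{T\to\infty}\tfrac1T H(\fl{x_T}).
\]
\end{definition}

\begin{lemma}\label{lem:round}
Let $X\in\mathbb R^n$, and let $\hat X$ be a function of $Z$ with
$\E\|X-\hat X\|^2\le K$. Then $H(\fl X\mid Z)$ is bounded by a constant that
depends only on $n$ and $K$. Moreover, $\rho(w)$ does not depend on the
state coordinates, $\rho(\epsilon w)=\rho(w)$ for $\epsilon>0$, and
$\rho(w)\le\log M$.
\end{lemma}

\begin{proof}
Let $U$ be uniform on $[0,1)^n$ and independent of all other variables. Then
\[
H(\fl X\mid Z)=h(\fl X+U\mid Z)\le h(\fl X+U-\hat X).
\]
The last vector has bounded second moment, so its entropy is bounded above.
For a fixed invertible matrix $P$, applying this bound in both directions
gives $H(\fl{Px_T})=H(\fl{x_T})+O(1)$, which proves the two invariances.
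Finally,
\[
H(\fl{x_T})=T\log M+h\big(A^{-T}(\fl{x_T}+U)\big),
\]
and $A^{-T}x_T=\sum_{j<T}A^{-j-1}bw_j$ has bounded second moment.
\end{proof}

\section{When does noise rule out super-optimal controllers?}
\label{sec:main}

We first describe the linear benchmark, then reduce the nonlinear problem to
one of prediction, and finally compare the two.

\subsection{The stabilizing LTI benchmark}

Define
\[
\Phi(z)\doteq\prod_{i=1}^n\frac{z-p_i}{z-1/\bar p_i},\quad
S\doteq\Phi D,\quad C_o\doteq\frac{1-S}{GS}.
\]
The function $\Phi$ is stable, $\Phi(\infty)=1$, and $|\Phi|=M$ on the unit
circle. By the assumptions on $G$, the functions $S$, $SG$ and $(1-S)/G$ are
stable and proper. Hence $C_o$ is internally stabilizing, with sensitivity
$S$. Set
\begin{equation}\label{eq:y}
s\doteq-DGw,\qquad y\doteq v+s .
\end{equation}
The tracking error obtained with $C_o$ is
\begin{equation}\label{eq:d}
d\doteq\Phi y=\Phi v+\xi,\qquad \xi\doteq-SGw .
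\end{equation}
Since $SG$ is stable, $\|\xi\|_T\le K\|w\|_T$. The two terms in
\eqref{eq:d} are independent and $\E(\Phi v)_k^2$ increases to $M^2$, so
\begin{equation}\label{eq:Jo}
M^2\le J(C_o,w)\le M^2+K\sigma(w)^2 .
\end{equation}
For $G=1/(z-a)$, $C_o$ is the optimal stabilizing controller found in
\cite{SB}, and its noise free cost is $a^2$. The canceling controller of
\cite{SB} has sensitivity $D$ and noise free cost $1$.

\subsection{Optimization over all causal controllers}

We use the classical reduction of minimum variance control to prediction
\cite{Astrom}. By \eqref{eq:loop}, $e_k+(Gu)_k=y_0+\dots+y_k$. Since $G$ is
strictly proper, induction shows that for any controller $e_{<k}$ and
$y_{<k}$ determine each other. Thus
\[
e_k=y_k-\hat y_k,\qquad \hat y_k\doteq(Gu)_k-\textstyle\sum_{i<k}y_i ,
\]
where $\hat y_k$ is a function of $y_{<k}$ and $\hat y_0=0$. Conversely,
every such sequence of functions is produced by a controller, because
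$u_{k-1}$ enters $(Gu)_k$ with a nonzero coefficient.

Write $\E_k\doteq\E[\,\cdot\mid y_{<k}]$. The controller $C^*$ given by
$\hat y_k=\E_ks_k$ minimizes every $\E e_k^2$. It therefore minimizes $J$
and all the finite horizon costs. We always use the version of $\E_ks_k$
given by Bayes' formula, which is defined for all $y_{<k}$.

The next lemma relates $\rho$ to the information
\[
I_T\doteq I(w_{<T};y_{<T})=h(y_{<T})-\tfrac T2\log(2\pi \mathrm e).
\]

\begin{lemma}\label{lem:info}
There is $K$, depending only on $G$, such that as $T\to\infty$
\[
-O(1)\le I_T-H(\fl{x_T})\le KT\|w\|_T^2+O(1).
\]
\end{lemma}

\begin{proof}
Since $x_{k-1}=A^{-1}(x_k-bw_{k-1})$, the signal $s_k$ is the sum of
$\tilde cx_k$, where $\tilde c\doteq-c(I-A^{-1})$, and the output of a
stable filter driven by $w$. The pair $(\tilde c,A)$ is observable, because
$I-A^{-1}$ is invertible and commutes with $A$. Running \eqref{eq:x}
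backwards gives $x_k=A^{k-T}x_T-\sum_{j=k}^{T-1}A^{k-1-j}bw_j$. Hence there
is a two-sided summable sequence $f$, depending only on $G$, such that
\begin{equation}\label{eq:back}
s_k=\tilde cA^{k-T}x_T+\sum_{j<T}f_{k-j}w_j,\qquad 0\le k<T .
\end{equation}

The rows $\tilde cA^{-1},\dots,\tilde cA^{-n}$ are linearly independent. By
\eqref{eq:back}, a linear function of $y_{T-n},\dots,y_{T-1}$ therefore
estimates $x_T$ with mean square error bounded in $T$. Lemma \ref{lem:round}
gives
\[
I_T\ge I(\fl{x_T};y_{<T})\ge H(\fl{x_T})-O(1).
\]

For the other bound let $\tilde s_k\doteq\tilde cA^{k-T}\fl{x_T}$. By
\eqref{eq:back},
\[
\sum_{k<T}\E(s_k-\tilde s_k)^2\le2\|f\|_1^2\,T\|w\|_T^2+O(1).
\]
Since $\tilde s$ is a function of $\fl{x_T}$,
\[
h(y_{<T})\le H(\fl{x_T})+\sum_{k<T}h(y_k-\tilde s_k).
\]
As $v_k$ is independent of $w$, the $k$th term of the last sum is at most
$\frac12\log(2\pi\mathrm e)+\frac12\E(s_k-\tilde s_k)^2$.
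\end{proof}

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{thm:main}
Let $G$ be as in Section \ref{sec:notation}. There is $K$, depending only on
$G$, such that every training noise satisfies
\begin{align}
J^*(w)&\ge \mathrm e^{2\rho(w)},\label{eq:lower}\\
J^*(w)&\le M^2-2\big(\log M-\rho(w)\big)+K(\sigma+\sigma^2),\label{eq:upper}
\end{align}
where $\sigma=\sigma(w)$. In particular, $w$ is protective if and only if
$\rho(w)=\log M$.
\end{theorem}

\begin{proof}
The last statement follows by applying the two bounds to $\epsilon w$ and
using Lemma \ref{lem:round}.

For any controller, $h(y_k\mid y_{<k})\le\frac12\log(2\pi\mathrm e\,\E e_k^2)$.
Summing over $k$ and using concavity of the logarithm gives
$\|e\|_T^2\ge\exp(2I_T/T)$. Lemma \ref{lem:info} now yields
\eqref{eq:lower}. We prove \eqref{eq:upper} in three steps.

\emph{Step 1: improving on $C_o$.} The inner function $\Phi/M$ has a
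realization
\begin{equation}\label{eq:lossless}
\begin{bmatrix}\zeta_{k+1}\\ \eta_k\end{bmatrix}
=\Omega\begin{bmatrix}\zeta_k\\ v_k\end{bmatrix},\qquad
\Omega=\begin{bmatrix}A_o&b_o\\ c_o&1/M\end{bmatrix},
\end{equation}
with $\Omega$ orthogonal and $A_o$ stable (see the Appendix). With
$\zeta_0=0$ we have $d=M\eta+\xi$. The variances $\E\eta_k^2$ increase to
$1$, and $\E\|\zeta_k\|^2$ is bounded. Put
\[
\hat\zeta_k\doteq\E_k\zeta_k,\quad
g_k\doteq c_o\hat\zeta_k=\E_k\eta_k,\quad \tau\doteq\|\xi\|_T .
\]
Because $\Phi(\infty)=1$, $y_k-d_k$ is a function of $y_{<k}$. Hence
$\hat y_k=y_k-d_k+Mg_k$ defines a controller, and its error is
$e=M(\eta-g)+\xi$. Since
$\|\eta-g\|_T^2=\|\eta\|_T^2-\|g\|_T^2\le1-\|g\|_T^2$,
\begin{equation}\label{eq:step1}
\|e\|_T^2\le M^2-M^2\|g\|_T^2+2M\tau+\tau^2 .
\end{equation}
It remains to bound $\|g\|_T$ from below.

\emph{Step 2: an entropy deficit forces a large score.} Given $y_{<k}$, the
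variable $v_k$ is standard normal and independent of $d_k-v_k$. The
conditional density $\pi_k$ of $d_k$ is therefore smooth and positive.
Differentiating the Gaussian convolution gives the usual identity
$(\log\pi_k)'(d_k)=-\E_{k+1}v_k$. Let $\gamma$ be the density of
$\mathcal N(0,M^2)$ and define
\[
\Lambda_k\doteq\Big(\log\frac{\pi_k}{\gamma}\Big)'(d_k)
=\frac{d_k}{M^2}-\E_{k+1}v_k .
\]
The logarithmic Sobolev inequality \eqref{eq:lsi}, applied conditionally on
$y_{<k}$, gives
\[
\frac{M^2}2\E\Lambda_k^2\ge
\frac12\log(2\pi M^2)+\frac{\E d_k^2}{2M^2}-h(y_k\mid y_{<k}).
\]
Here $\E d_k^2\ge M^2\E\eta_k^2\to M^2$. Averaging over $k<T$,
\begin{equation}\label{eq:step2}
M^2\|\Lambda\|_T^2\ge2\big(\log M-I_T/T\big)-o(1).
\end{equation}

\emph{Step 3: a large score forces a large conditional mean.} Inverting
\eqref{eq:lossless} gives $v_k=b_o^{\top}\zeta_{k+1}+\eta_k/M$. Since
$\eta_k=(d_k-\xi_k)/M$,
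\begin{equation}\label{eq:score}
\Lambda_k=-b_o^{\top}\hat\zeta_{k+1}+M^{-2}\,\E_{k+1}\xi_k .
\end{equation}
The identity $\Omega^{\top}\Omega=I$ reads
\begin{gather*}
A_o^{\top}A_o+c_o^{\top}c_o=I,\qquad b_o^{\top}A_o=-c_o/M,\\
\|b_o\|^2=1-M^{-2}.
\end{gather*}
Let $\mu_k\doteq\hat\zeta_{k+1}-A_o\hat\zeta_k$, so that $\E_k\mu_k=0$. The
first relation gives
\[
\E\|\mu_k\|^2=\E\|\hat\zeta_{k+1}\|^2-\E\|\hat\zeta_k\|^2+\E g_k^2 .
\]
The second gives $b_o^{\top}\hat\zeta_{k+1}=-g_k/M+b_o^{\top}\mu_k$, a sum
of two orthogonal random variables. By the third,
\[
\E(b_o^{\top}\hat\zeta_{k+1})^2\le M^{-2}\E g_k^2+(1-M^{-2})\E\|\mu_k\|^2 .
\]
Summing and telescoping, we obtain
\[
\sum_{k<T}\E(b_o^{\top}\hat\zeta_{k+1})^2\le\sum_{k<T}\E g_k^2+O(1).
\]
Thus \eqref{eq:score} implies $\|\Lambda\|_T\le\|g\|_T+\tau/M^2+o(1)$. As
$\|g\|_T\le1$ and $\tau$ is bounded in $T$,
\begin{equation}\label{eq:step3}
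M^2\|\Lambda\|_T^2\le M^2\|g\|_T^2+2\tau+\tau^2+o(1).
\end{equation}

Together, \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} give
\begin{multline*}
\|e\|_T^2\le M^2-2\big(\log M-I_T/T\big)\\
+2(M+1)\tau+2\tau^2+o(1).
\end{multline*}
Now use $\tau\le K\|w\|_T$ and Lemma \ref{lem:info}, and take the upper
limit in $T$.
\end{proof}

\begin{remark}\label{rem:sharp}
Let $\Delta\doteq\log M-\rho(w)$. By Theorem \ref{thm:main}, every limit
point of $M^2-J^*(\epsilon w)$ as $\epsilon\to0$ lies in
$[2\Delta,\,2M^2\Delta]$. For the pole $a=1.1$ used in \cite{SB}, this
determines the reward within a factor $1.21$. The constant $2$ in
\eqref{eq:upper} is the best one valid for all plants, since $J^*(0)=1$ and
$(M^2-1)/\log M\to2$ as $M\to1$.
\end{remark}

The reward can only be collected by fragile controllers. Part (i) below is a
version of the known bounds for an initial state with a density
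\cite{MD,FCI}.

\begin{corollary}\label{cor:fragile}
(i) Let $\delta_0,\dots,\delta_{n-1}$ be i.i.d.\ with a bounded density and
finite variance, independent of $(v,w)$, and let $\delta_k=0$ for $k\ge n$.
Then $J(C,w+\delta)\ge M^2$ for every $C$.

(ii) No super-optimal controller is incrementally stabilizing.

(iii) If $\Delta>0$ and $\epsilon$ is small enough, then no controller with
$J(C,\epsilon w)\le J^*(\epsilon w)+\Delta$ is incrementally stabilizing.
\end{corollary}

\begin{proof}
The perturbation adds to $x_T$ the image of
$(\delta_0,\dots,\delta_{n-1})$ under $A^{T-n}[A^{n-1}b\ \cdots\ b]$. By
controllability, the absolute value of the determinant of this matrix is a
positive constant times $M^T$. The perturbed state thus lies in any given
unit cube with probability at most $KM^{-T}$. Hence $\rho(w+\delta)=\log M$,
and \eqref{eq:lower} proves (i).

For (ii), take $\delta_0,\dots,\delta_{n-1}$ uniform on $[-\alpha,\alpha]$.
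An incrementally stabilizing controller satisfies
\[
M\le J(C,w+\delta)^{1/2}\le J(C,w)^{1/2}+K\alpha
\]
for all $\alpha>0$. Part (iii) follows from (ii) and \eqref{eq:upper}.
\end{proof}

By (i), the white Gaussian noise used in \cite{SB} is protective. We turn
next to noises that are not.

\section{The first order example revisited}\label{sec:example}

In this section $G=1/(z-a)$ with $a>1$, so that $M=a$ and
$x_{k+1}=ax_k+w_k$. With $\beta\doteq1-1/a$ and $w_{-1}=0$,
\begin{equation}\label{eq:s}
s_k=-\beta x_k-w_{k-1}/a .
\end{equation}
For a bounded sequence $w$, let $X(w)\doteq\sum_{j\ge0}a^{-j-1}w_j$. Then
$|x_k-a^kX(w)|\le\|w\|_\infty/(a-1)$.

\subsection{Training with binary noise}

Let $w_k=\pm\epsilon$ with independent fair signs. Up to scaling, the law of
$X(w)$ is the Bernoulli convolution $\nu_a$. By Lemma \ref{lem:round},
$H(\fl{x_T})=H(\fl{a^TX(w)})+O(1)$, and so
\[
\rho(w)=\dim\nu_a\cdot\log a .
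\]
Theorem \ref{thm:main} and the known values of $\dim\nu_a$, listed in the
Appendix, give the following.

\begin{corollary}\label{cor:binary}
Fair binary noise is protective for $1/(z-a)$ if and only if $\dim\nu_a=1$.
This holds when $a\in(1,2]$ is rational or transcendental. It fails when
$a>2$ and when $a\in(1,2)$ is a Pisot number.
\end{corollary}

A Pisot number is a real algebraic integer greater than $1$ whose other
conjugates lie in $|z|<1$. For the golden ratio, which is one, the reward
$a^2-J^*$ exceeds $0.004$ for all small $\epsilon$. For $a=3$ it exceeds
$0.8$, while for $a=1.1$ there is no reward.

When $a>2$, the optimal controller shows the same failure as the canceling
controller of \cite{SB}, although it was trained with white noise at the
plant input.

\begin{proposition}\label{prop:blow}
Let $a>2$, and let $C^*$ be optimal for fair binary noise of any amplitude
$\epsilon>0$. Then $a^{-k}e_k$ converges to a nonzero limit in each of the
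following cases:
\begin{enumerate}
\item[(i)] $r=0$, and the only disturbance is an impulse $\delta$ at time
$0$ with $0<|\delta|<\epsilon(a-2)/(a-1)$;
\item[(ii)] $r$ and $w$ are as in training and $\delta$ is added to $w_0$.
Here the claim holds almost surely, for Lebesgue almost every $\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
The support $\mathcal K$ of $X(w)$ is a symmetric compact set of measure
zero. Its points closest to the origin are $\pm\epsilon(a-2)/(a(a-1))$.
Suppose that the loop is driven by a bounded disturbance $w'$ and by
reference increments $v_k=o(a^k)$. Suppose also that $X'\doteq X(w')$ has a
unique nearest point $X^*$ in $\mathcal K$.

By Bayes' formula, $\hat y_k$ is the mean of $s_k(w)$ under the training law
of $w$ reweighted by $\exp(-Q_k(w)/2)$. By \eqref{eq:s},
\begin{align*}
Q_k(w)&\doteq\sum_{i<k}(y_i-s_i(w))^2\\
&=a^{2k}\Big[\frac{\beta^2}{a^2-1}(X(w)-X')^2+o(1)\Big],
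\end{align*}
uniformly over binary $w$. Every neighborhood of $X^*$ has positive prior
probability, so the reweighted law of $X(w)$ concentrates at $X^*$.
Consequently
\[
a^{-k}e_k=a^{-k}(y_k-\hat y_k)\to\beta(X^*-X').
\]

In case (i), $X'=\delta/a$ lies in the central gap of $\mathcal K$ and is
not its midpoint. In case (ii), $X'=X(w)+\delta/a$. The union of
$\mathcal K$ and the midpoints of its gaps has measure zero. By Fubini's
theorem, for almost every $\delta$, $X'$ avoids this set almost surely.
\end{proof}

\subsection{Training with more quantization levels}

One might hope to repair binary noise by using more levels, or to avoid the
problem by allowing only smooth finite dimensional controllers. At an
irrational Pisot pole both attempts fail. Consider the time invariant
controller
\begin{equation}\label{eq:sine}
\begin{aligned}
d_k&=e_k+\psi_k,\\
q_{k+1}&=aq_k+(a-1/a)d_k,\\
\psi_{k+1}&=\kappa\sin(\lambda q_{k+1}+\vartheta),\\
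u_k&=(C_od)_k+\psi_{k+1}-a\psi_k,
\end{aligned}
\end{equation}
with $q_0=\psi_0=0$. It contains a copy of the unstable pole, whose state
reaches the control action only through a sine. As in \cite{SB}, finite
$\ell^\infty$ gain is understood with zero bias.

\begin{theorem}\label{thm:pisot}
Let $a$ be an irrational Pisot number, and let $\omega_k$ be i.i.d.\ with
finitely many rational values. There is $\kappa_o>0$ such that, for every
sufficiently small $\epsilon>0$, some controller of the form \eqref{eq:sine}
has $J(C,\epsilon\omega)\le a^2-\kappa_o$. Hence $\omega$ is not protective.
If the law of $\omega_0$ is symmetric, the controller can be chosen so that
$r\to(u,e)$ has finite $\ell^\infty$ gain while $w\to e$ does not.
\end{theorem}

\begin{proof}
By rescaling we may assume that $\omega_0$ is integer valued. Let
$\varphi(\theta)\doteq\E\exp(-2\pi i\theta\omega_0)$. We first find a
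positive integer $t$ such that
\[
\Pi\doteq\prod_{l\in\mathbb Z}\varphi(ta^l)\ne0 .
\]
For binary digits this is Erd\H{o}s' argument \cite{Erdos}; see \cite{DFW}
for related results with other digits.

The sum of the $l$th powers of all the conjugates of $a$ is an integer for
$l\ge0$. Hence $\mathrm{dist}(ta^l,\mathbb Z)$ decays geometrically as
$l\to\infty$, and trivially also as $l\to-\infty$. The product converges
absolutely, and it suffices to ensure that no factor vanishes.

Suppose that $\varphi(ta^l)=0$. Then $l\neq0$, and $ta^l-\theta\in\mathbb Z$
for one of the finitely many zeros $\theta$ of $\varphi$ in
$[0,1)\cap\mathbb Q(a)$. Let $x\mapsto x'$ be an embedding of $\mathbb Q(a)$
in $\mathbb C$ with $|a'|<1$. It fixes the integers, so
$t(a^l-(a')^l)=\theta-\theta'$. But $|a^l-(a')^l|\ge1-1/a$ for all $l\neq0$.
This is impossible for large $t$, and we fix such a $t$.

Now close the loop with $w=\epsilon\omega$. The last line of \eqref{eq:sine}
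gives $Gu=GC_od+\psi$. Hence $d=S(r-Gw)$ is the signal \eqref{eq:d},
whatever $\psi$ may be, and $q=(1-\Phi)y$. Let $\chi\doteq(1-\Phi)v$. The
variable $\chi_k$ is centered Gaussian and independent of $(v_k,w)$, with
variance $V_k\to a^2-1$. By \eqref{eq:d} and \eqref{eq:s},
\[
d_k=v_k-\chi_k+O(\epsilon),\qquad q_k=\chi_k-\beta x_k+O(\epsilon),
\]
where the error terms are bounded deterministically and uniformly in $k$.

Choose the integer $j$ for which
$\lambda\doteq2\pi ta^{-j}/(\beta\epsilon)$ lies in $[1,a)$. Note that
$j\to\infty$ as $\epsilon\to0$. Independence gives
\[
\E\big[d_k\mathrm e^{i\lambda q_k}\big]
=-i\lambda V_k\mathrm e^{-\lambda^2V_k/2}
\prod_{l=-j}^{k-1-j}\varphi(ta^l)+O(\epsilon).
\]
For all large $k$, this differs from
\[
Z\doteq-i\lambda(a^2-1)\mathrm e^{-\lambda^2(a^2-1)/2}\,\Pi
\]
by a quantity that tends to zero with $\epsilon$. Moreover, $|Z|$ is bounded
above and away from zero for $\lambda\in[1,a)$. Take $\kappa=|Z|$, and take
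$\vartheta$ with $\mathrm e^{i\vartheta}Z=i|Z|$. For all large $k$,
$\E[d_k\psi_k]=\kappa^2+o(1)$ as $\epsilon\to0$, and therefore
\[
\E e_k^2\le\E d_k^2-2\E[d_k\psi_k]+\kappa^2\le a^2-\kappa^2+o(1).
\]
This proves the first claim.

If $\omega_0$ is symmetric, then $\Pi$ is real and we can take
$\vartheta\in\{0,\pi\}$. Thus $|\psi_k|\le\kappa\lambda|q_k|$. For $w=0$,
the signals $d$, $q$ and $C_od$ are outputs of stable filters driven by $r$,
so $r\to(u,e)$ has finite gain. For $r=0$ and a small impulse
$w_0=\delta>0$, we have $d_k=O(\delta)$ and
$q_k=-\beta a^{k-1}\delta+O(\delta)$. At the time $k$ for which
$\lambda\beta a^{k-1}\delta\in(1/a,1]$,
\[
|e_k|\ge\kappa\sin(1/a)-O(\delta).
\]
Letting $\delta\to0$ shows that $w\to e$ has infinite gain.
\end{proof}

\begin{remark}
The unbounded state $q$ can be replaced by a bounded one. If $a$ has degree
$N$, multiplication by $a$ acts on the vector $(1,a,\dots,a^{N-1})$ through
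an integer matrix. The vector $\frac{\lambda}{2\pi}q_k(1,a,\dots,a^{N-1})$
can therefore be updated modulo $\mathbb Z^N$, and its first entry
determines $\psi_k$. The margin $\kappa_o$ depends on the law of $\omega_0$
and may be very small.
\end{remark}

\section{A model agnostic noise and its limitations}\label{sec:universal}

\noindent\emph{The least amount of randomness:} For a discrete valued noise
let $\bar H(w)\doteq\limsup_TH(w_{<T})/T$. Since $x_T$ is a function of
$w_{<T}$,
\begin{equation}\label{eq:budget}
\rho(w)\le\min\{\bar H(w),\log M\}.
\end{equation}
A protective noise thus needs at least $\log_2M$ random bits per sample,
which is the rate in the data rate theorem \cite{NE}. For example, let
$a=1.1$, and let the $w_k$ be i.i.d., equal to each of $\pm\epsilon$ with
probability $0.005$ and to zero otherwise. Then $\bar H<0.063$, and for
small $\epsilon$ we get $J^*<1.15$, whereas $a^2=1.21$.

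Theorem \ref{thm:pisot} shows that \eqref{eq:budget} can be strict, however
large $\bar H$ is. Nevertheless, equality can be achieved without any
knowledge of the poles or of their number.

\begin{theorem}\label{thm:universal}
For every $R>0$ there is a discrete valued training noise $w$ with
$|w_k|\le1$, $\sigma(w)=0$ and $\bar H(w)\le R$, such that
\[
\rho(w)=\min\{R,\log M\}
\]
for every plant as in Section \ref{sec:notation}. In particular, if
$\log M\le R$, then $J^*(\epsilon w)=J(C_o,\epsilon w)=M^2$ for all
$\epsilon>0$.
\end{theorem}

\begin{proof}
For $j\ge1$, block $j$ consists of the $N=2j+1$ times in $[j^2,(j+1)^2)$.
Let $L=\lceil\sqrt j\,\rceil$ and $m=\lceil \mathrm e^{RN}\rceil$. Let
$\mathrm{vol}$ be the uniform probability on $[-1,1]^L$. By \eqref{eq:vc},
there is a list of $m$ points of $[-1,1]^L$ with the following property. For
every intersection $\mathcal P$ of at most $2L$ half-spaces, the fraction of
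the list lying in $\mathcal P$ is at most
\begin{equation}\label{eq:list}
2\,\mathrm{vol}(\mathcal P)+Kj^2/m ,
\end{equation}
where $K$ depends only on $R$. Fix such a list for each $j$. Independently
in each block, draw a point $W$ uniformly from the list and use its
coordinates as the first $L$ samples. Set all other samples to zero. Then
$\sigma(w)=0$ and $\bar H(w)\le R$.

Fix a plant and put $R'=\min\{R,\log M\}$. From now on constants may depend
on the plant, but not on $j$. Take $j$ so large that $L\ge n$, and let
$X=x_{j^2}$ and $X'=x_{(j+1)^2}$. Then
\[
X'=A^NX+\Gamma W,\qquad \Gamma=[A^{N-1}b\ \cdots\ A^{N-L}b].
\]
The first $n$ columns of $\Gamma$ have a determinant whose absolute value is
a positive constant times $M^N$. For a unit cube $Q\subset\mathbb R^n$, the
set $\{W:\Gamma W\in Q\}$ is an intersection of $2n$ half-spaces.
Integrating first over the first $n$ coordinates shows that its measure
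under $\mathrm{vol}$ is at most $KM^{-N}$. By \eqref{eq:list},
\[
\Pr(\Gamma W\in Q)\le Kj^2\mathrm e^{-R'N}.
\]
Since $W$ is independent of $X$, it follows that
$H(\fl{X'}\mid X)\ge R'N-O(\log j)$.

Next, $A^{-N}\Gamma W$ is bounded uniformly in $j$, so $A^{-N}\fl{X'}$ lies
within a constant of $X$. Lemma \ref{lem:round} gives
$H(\fl X\mid\fl{X'})=O(1)$. Therefore
\begin{align*}
H(\fl{X'})&\ge H(\fl X)+H(\fl{X'}\mid X)-H(\fl X\mid\fl{X'})\\
&\ge H(\fl X)+R'N-O(\log j).
\end{align*}
Summing over the blocks gives $H(\fl{x_{j^2}})\ge R'j^2-O(j\log j)$, so
$\rho(w)\ge R'$. The reverse inequality is \eqref{eq:budget}. The last claim
follows from \eqref{eq:Jo} and \eqref{eq:lower}.
\end{proof}

This noise adds nothing to the long run cost of $C_o$, and it requires only
an upper bound on $M$. On the other hand, it is not stationary, its
resolution grows with time, and its lists come from an existence argument.

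\smallskip
\noindent\emph{What protection does not guarantee:} A protective noise
prevents any controller from beating $M^2$. It does not make every minimizer
stabilizing. For instance, suppose that $|w_k|\le\epsilon$ during training,
and let $F_k$ be the sum of the moduli of the first $k$ Markov parameters of
$DG$. Then $C^*$ always has $|\hat y_k|\le\epsilon F_k$. With $r=0$, a
suitable disturbance of size $2\epsilon$ gives $y_k=2\epsilon F_k$, and
hence $|e_k|\ge\epsilon F_k$, which is unbounded in $k$. Stability must
therefore still be imposed or verified. By \eqref{eq:Jo}, with a protective
noise imposing it raises the optimal training cost by at most $K\sigma^2$.

\smallskip
\noindent\emph{Scope of the negative results:} They concern the training
objective. Like exact cancellation, the controllers that exploit the noise
depend on the exact plant, and we do not claim that a particular algorithm
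will find them. Corollary \ref{cor:fragile} is about incremental stability.
Loss of the finite gain property used in \cite{SB} is shown for specific
controllers, such as those of Proposition \ref{prop:blow} and Theorem
\ref{thm:pisot}, and is not claimed for all super-optimal ones.

\section{Conclusions}\label{sec:conclusions}

For the plants and the reference considered here, training noise keeps every
nonlinear controller from beating the stabilizing optimum, at all
amplitudes, exactly when it delivers entropy to the unstable state at rate
$\log M$. A deficit $\Delta$ leaves a reward of at least $2\Delta$ in the
small noise limit, and no incrementally stabilizing controller can collect
it. Whiteness and the correct injection point, which suffice against linear
cancellation, therefore do not suffice for richer classes of policies. It
remains open whether a deficit separates the unconstrained and the
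stabilizing optima at every amplitude, and how the condition extends to
non-minimum phase and multivariable plants.

\appendix

\subsection{Background material}

\subsubsection{Lossless realizations}
Every real, stable, rational function of degree $n$ with modulus one on the
unit circle has a minimal real realization whose $(n+1)\times(n+1)$ system
matrix is orthogonal \cite{Vaid}.

\subsubsection{The logarithmic Sobolev inequality}
If $\gamma$ is the density of $\mathcal N(0,M^2)$ and $p$ is a smooth
positive probability density on $\mathbb R$, then \cite{Gross}
\begin{equation}\label{eq:lsi}
\int p\log\frac p\gamma\le\frac{M^2}2\int p\,
\Big|\Big(\log\frac p\gamma\Big)'\Big|^2 .
\end{equation}

\subsubsection{Bernoulli convolutions}
Let $\nu_a$ be the law of $Y=\sum_{j\ge0}\pm a^{-j}$, with independent fair
signs. It is exact dimensional \cite{FH}, and consequently
\[
\dim\nu_a=\lim_{T\to\infty}\frac{H(\fl{a^TY})}{T\log a};
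\]
see the survey \cite{Survey}. For $a\ge2$, $\dim\nu_a=\log2/\log a$. For
$1<a<2$ the dimension equals $1$ if $a$ is transcendental \cite{Varju}. It
also equals $1$ if $a$ is algebraic and is not a root of a nonzero
polynomial with coefficients in $\{-1,0,1\}$ \cite{Hochman}, which covers
rational $a$. It is less than $1$ if $a\in(1,2)$ is a Pisot number
\cite{Garsia}, and it equals $0.9957\ldots$ at the golden ratio \cite{AZ}.

\subsubsection{Uniform relative deviations}
Consider a class of sets that picks out at most $\mathcal S$ subsets of any
$2m$ points. Let $P_m$ be the empirical measure of $m$ independent samples
from $P$. By the Vapnik--Chervonenkis inequality for relative deviations
\cite[Thm.~5.1]{BBL}, with probability at least $1/2$ every set in the class
satisfies $P_m-P\le2\sqrt{P_m\log(8\mathcal S)/m}$, and hence
\begin{equation}\label{eq:vc}
P_m\le2P+4\log(8\mathcal S)/m .
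\end{equation}
For intersections of at most $2L$ open or closed half-spaces of
$\mathbb R^L$, Sauer's lemma gives $\mathcal S\le(2m+1)^{2L(L+1)}$.

\begin{thebibliography}{99}

\bibitem{SB} M. Sznaier and M. Bozdag, ``Challenges in model agnostic
controller learning for unstable systems,'' arXiv:2505.11641, 2025.

\bibitem{VS} H. K. Venkataraman and P. J. Seiler, ``Recovering robustness in
model-free reinforcement learning,'' in \emph{Proc. American Control Conf.},
2019.

\bibitem{Kanter} M. Kanter, ``Lower bounds for nonlinear prediction error in
moving average processes,'' \emph{Ann. Probab.}, vol.~7, 1979.

\bibitem{SSW} L. A. Shepp, D. Slepian, and A. D. Wyner, ``On prediction of
moving-average processes,'' \emph{Bell Syst. Tech. J.}, vol.~59, 1980.

\bibitem{NE} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic
linear systems with finite feedback data rates,'' \emph{SIAM J. Control
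Optim.}, vol.~43, 2004.

\bibitem{MD} N. C. Martins and M. A. Dahleh, ``Feedback control in the
presence of noisy channels: `Bode-like' fundamental limitations of
performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.

\bibitem{FCI} S. Fang, J. Chen, and H. Ishii, \emph{Towards Integrating
Control and Information Theories}. Springer, 2017.

\bibitem{Wan} N. Wan, D. Li, N. Hovakimyan, and P. G. Voulgaris, ``An
information-theoretic analysis of discrete-time control and filtering
limitations by the I-MMSE relationships,'' arXiv:2304.09274, 2023.

\bibitem{Duncan} T. E. Duncan, ``On the calculation of mutual information,''
\emph{SIAM J. Appl. Math.}, vol.~19, 1970.

\bibitem{Weissman} T. Weissman, ``The relationship between causal and
noncausal mismatched estimation in continuous-time AWGN channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{Astrom} K. J. {\AA}str\"om, \emph{Introduction to Stochastic
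Control Theory}. Academic Press, 1970.

\bibitem{Erdos} P. Erd\H{o}s, ``On a family of symmetric Bernoulli
convolutions,'' \emph{Amer. J. Math.}, vol.~61, 1939.

\bibitem{DFW} X.-R. Dai, D.-J. Feng, and Y. Wang, ``Refinable functions with
non-integer dilations,'' \emph{J. Funct. Anal.}, vol.~250, 2007.

\bibitem{Vaid} P. P. Vaidyanathan, ``The discrete-time bounded-real lemma in
digital filtering,'' \emph{IEEE Trans. Circuits Syst.}, vol.~32, 1985.

\bibitem{Gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer.
J. Math.}, vol.~97, 1975.

\bibitem{FH} D.-J. Feng and H. Hu, ``Dimension theory of iterated function
systems,'' \emph{Comm. Pure Appl. Math.}, vol.~62, 2009.

\bibitem{Survey} P. P. Varj\'u, ``Recent progress on Bernoulli
convolutions,'' arXiv:1608.04210, 2016.

\bibitem{Varju} P. P. Varj\'u, ``On the dimension of Bernoulli convolutions
for all transcendental parameters,'' \emph{Ann. of Math.}, vol.~189, 2019.

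\bibitem{Hochman} M. Hochman, ``On self-similar sets with overlaps and
inverse theorems for entropy,'' \emph{Ann. of Math.}, vol.~180, 2014.

\bibitem{Garsia} A. M. Garsia, ``Entropy and singularity of infinite
convolutions,'' \emph{Pacific J. Math.}, vol.~13, 1963.

\bibitem{AZ} J. C. Alexander and D. Zagier, ``The entropy of a certain
infinitely convolved Bernoulli measure,'' \emph{J. London Math. Soc.},
vol.~44, 1991.

\bibitem{BBL} S. Boucheron, O. Bousquet, and G. Lugosi, ``Theory of
classification: a survey of some recent advances,'' \emph{ESAIM Probab.
Stat.}, vol.~9, 2005.

\end{thebibliography}

\end{document}
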